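\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Perturbation Principle for Weak Vector Equilibrium Problems without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
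We prove a perturbed form of Ky Fan's inequality for weak vector equilibrium problems on closed convex subsets of an arbitrary Banach space. The bifunction need only be upper semicontinuous for the norm topology. Compactness is replaced by the requirement that a dual problem of Minty type be approximately solvable by finite sets. Under this condition and a mild growth assumption, a generic convex Lipschitz perturbation makes the primal problem solvable and well-posed. The condition is also necessary for this conclusion to hold on all bounded closed convex subsets. Theorems of Ekeland and Bishop--Phelps type follow, with no triangle inequality. We show that the principle applies to finite sums of quasimonotone bifunctions, although such sums may have no equilibrium. On weakly compact sets we determine the convex Lipschitz perturbations that work for all these problems at once: they are exactly those with the Kadec--Klee property.
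\end{abstract}

\section{Introduction}

Existence theory for equilibrium problems rests on two results. The first is Ky Fan's inequality \cite{Fan}, which covers variational inequalities, saddle points and Nash equilibria \cite{BO}, but needs compactness. The second is Ekeland's principle \cite{Ek}, with its relatives \cite{BP,DGZ}. It needs only completeness and solves a slightly perturbed problem, but it is a statement about minimization.

Let $K$ be a nonempty closed convex subset of a Banach space $X$, let $Z$ be a topological vector space ordered by a convex pointed cone $C$, and fix $e\in\inte C$. Given $f:K\times K\to Z$ with $f(x,x)=0$, the weak vector equilibrium problem asks for $x_0\in K$ such that
\begin{equation}\label{P}
f(x_0,y)\notin-\inte C\quad\text{for all }y\in K.
\end{equation}
Its dual, or Minty, problem asks for $x_0\in K$ such that
\begin{equation}\label{D}
f(y,x_0)\notin\inte C\quad\text{for all }y\in K.
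\end{equation}
This is the primal-dual pair of L\'aszl\'o \cite{L} for the trifunction $F(x,y,z)=f(z,y)-f(z,x)$. For a continuous convex function $\phi:K\to\R$ we also consider the perturbed problem of finding $x_0\in K$ such that
\begin{equation}\label{Pphi}
f(x_0,y)+\big(\phi(y)-\phi(x_0)\big)e\notin-\inte C\quad\text{for all }y\in K.
\end{equation}
If $\phi$ is $\eps$-Lipschitz, every solution of \eqref{Pphi} is an \emph{$\eps$-equilibrium point}, that is,
\begin{equation}\label{Eps}
f(x_0,y)+\eps\|y-x_0\|e\notin-\inte C\quad\text{for all }y\in K.
\end{equation}

The question behind \cite{L} is when an unsolvable problem \eqref{P} becomes solvable after a perturbation, and what duality can contribute to this. The available answers are mainly of three kinds.

The equilibrium versions of the principles of Ekeland and Deville--Godefroy--Zizler \cite{BKP1,BKP2,FQ,OT} assume a triangle inequality for $f$. Later versions assume a lower estimate $f(x,y)\ge h(y)-h(x)$, see \cite{AK,CG}. These hypotheses reduce the problem to a descent argument. They already fail for $f(x,y)=\la Jx,y-x\ra$, where $J$ is the rotation of the plane through a right angle.

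The theorems on sums of bifunctions in \cite{BO,L} use the KKM method, so they need compactness and a closedness or semicontinuity condition in one and the same topology. In infinite dimensions this usually means weak upper semicontinuity of the nonmonotone part. Weak continuity is also the usual hypothesis in the regularization of pseudomonotone problems \cite{TYY}.

Finally, there are dense range theorems for two classes of operators: the maximal monotone operators of dense type \cite{Go1}, and, in reflexive spaces, the operators studied by Calvert and Webb \cite{CW} and Hess \cite{He}.

In this paper we obtain a perturbation principle from a condition on the dual side. For real $f$, an approximate solution of \eqref{D} is a point $y$ with $f(x,y)<\delta$ for all $x$. We allow $y$ to be chosen, depending on $x$, from a fixed \emph{finite set}. If this is possible on every bounded closed convex subset of $K$ and for every $\delta>0$, we say that $f$ has the \emph{finite dual property}. Let $f$ satisfy Ky Fan's hypotheses for the norm topology. Our results are the following.

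\begin{itemize}
\item In every Banach space, the finite dual property and a mild coercivity condition imply that \eqref{Pphi} is solvable and well-posed for a generic convex Lipschitz $\phi$ (Theorem \ref{main}). The property is necessary and sufficient for this to hold on all bounded closed convex subsets. For real monotone $f$ it is necessary even for the existence of $\eps$-equilibrium points on these subsets (Theorem \ref{equiv}).
\item On weakly compact sets the property follows from quasimonotonicity (Theorem \ref{quasi}). Unlike quasimonotonicity, it is preserved by sums, provided that all summands but one are Lipschitz in the second variable (Theorem \ref{sum}). This gives existence theorems for sums of quasimonotone problems with no weak continuity.
\item On a weakly compact set, a prescribed $\phi$ works for every $f$ with the finite dual property if and only if $\phi$ has the Kadec--Klee property. The same condition governs the weakly $C$-pseudomonotone problems considered in \cite{L} (Theorem \ref{KK}).
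\end{itemize}

The Baire category scheme is that of \cite{DGZ}. The additional idea is to penalize by the distance to the convex hull of a finite dual set. This confines the approximate solutions to a thin neighbourhood of a polytope, while Ky Fan's inequality guarantees that approximate solutions exist. For generic results of another kind, in which the whole bifunction is varied, see \cite{Za}.

Section 2 collects the tools. Section 3 contains the principle and its converse, Section 4 treats reflexive spaces and weakly compact sets, and Section 5 treats sums. We close with examples which show that the perturbation, the Lipschitz condition and the weak compactness cannot be omitted where they are assumed.

\section{Preliminaries}

Throughout, $X$ is a real Banach space, $K\subseteq X$ is nonempty, closed and convex, $Z\neq\{0\}$ is a real Hausdorff topological vector space, $C\subseteq Z$ is a convex pointed cone, and $e\in\inte C$. For real bifunctions we take $C=[0,\infty[$ and $e=1$. Topological terms in $X$ refer to the norm unless stated otherwise. We write $d_M$ for the distance to a set $M$, and $\B(K)$ for the family of nonempty bounded closed convex subsets of $K$.

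We use the Gerstewitz functional $\xi(z)=\inf\{t\in\R:z\in te-\inte C\}$. It is finite, continuous, sublinear and nondecreasing for the order given by $C$, and
\begin{equation}\label{xi}
\xi(z+te)=\xi(z)+t,\qquad \xi(z)<t\iff z\in te-\inte C,
\end{equation}
see \cite[Section 2.3]{GRTZ}. Let $\Lambda$ be the set of linear functionals $\lambda\le\xi$. They are continuous and nondecreasing, and $\xi(z)=\max_{\lambda\in\Lambda}\lambda(z)$ by the Hahn--Banach theorem. Hence
\begin{equation}\label{lambda}
z\notin\inte C\iff\lambda(z)\le0\text{ for some }\lambda\in\Lambda.
\end{equation}

A map $u:K\to Z$ is \emph{$C$-convex} if $tu(x)+(1-t)u(y)-u(tx+(1-t)y)\in C$ whenever $x,y\in K$ and $t\in[0,1]$. It is \emph{$C$-upper semicontinuous} if, for each $x\in K$ and each neighbourhood $V$ of $u(x)$, it maps some neighbourhood of $x$ in $K$ into $V-C$.

\begin{definition}
We call $f:K\times K\to Z$ a \emph{Fan bifunction} if, for all $x,y\in K$, we have $f(x,x)=0$, the map $f(x,\cdot)$ is $C$-convex, and the map $f(\cdot,y)$ is $C$-upper semicontinuous.
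\end{definition}

Sums of Fan bifunctions are Fan bifunctions. If $f$ is one, then $\xi\circ f$ and $\lambda\circ f$, $\lambda\in\Lambda$, are real Fan bifunctions. An operator $A:K\to X^*$ defines the bifunction $\la Ax,y-x\ra$, which is a Fan bifunction when $A$ is norm-to-weak$^*$ continuous. We always write
\[
p=\xi\circ f,\qquad p_\phi(x,y)=p(x,y)+\phi(y)-\phi(x).
\]
By \eqref{xi}, a point $x_0$ solves \eqref{Pphi} if and only if $p_\phi(x_0,y)\ge0$ for all $y\in K$.

A real bifunction is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y$. It is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$, and \emph{quasimonotone} if $f(x,y)>0$ implies $f(y,x)\le0$, see \cite{KS}. We apply the same terms to operators.

\begin{lemma}[Fan \cite{Fan}]\label{fan}
If $q$ is a real Fan bifunction on a nonempty compact convex set $Q$, then some $x\in Q$ satisfies $q(x,y)\ge0$ for all $y\in Q$.
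\end{lemma}

We also use the following standard facts.
\begin{itemize}
\item (Sandwich theorem.) If $u:X\to\,]-\infty,+\infty]$ is proper and convex, $v:X\to\R$ is continuous and concave, and $v\le u$, then $v\le\ell\le u$ for some continuous affine $\ell$.
\item A convex $L$-Lipschitz function $k$ on a convex set $D\subseteq X$ has the convex $L$-Lipschitz extension $x\mapsto\inf_{y\in D}(k(y)+L\|x-y\|)$ to $X$.
\item (Eberlein--\v Smulian, see \cite{Me}.) In a Banach space, each point of the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.
\item A net is \emph{universal} if, for every set, it is eventually in that set or eventually in its complement. Every net has a universal subnet, and a map into a compact space converges along every universal net. Limits of real functions along such nets are taken in $[-\infty,+\infty]$.
\end{itemize}

Our perturbations come from the set $\Phi(K)$ of nonnegative convex Lipschitz functions on $K$. Fix $a\in K$. Then $\Phi(K)$ is a complete metric space under
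\[
\rho(\phi,\psi)=|\phi(a)-\psi(a)|+\Lip(\phi-\psi).
\]

\begin{definition}
A net $(x_\alpha)$ in $K$ is \emph{asymptotically solving} for \eqref{Pphi} if $\liminf_\alpha p_\phi(x_\alpha,y)\ge0$ for every $y\in K$. Problem \eqref{Pphi} is \emph{well-posed} if it has a solution and every asymptotically solving net has a subnet which converges in norm to a solution.
\end{definition}

No uniformity in $y$ is required of the net. A well-posed problem therefore has a compact solution set, and the solutions of its restrictions to polytopes approach this set in norm as the polytopes exhaust $K$.

\begin{lemma}\label{wp}
Let $f$ be a Fan bifunction and let $\phi$ be continuous and convex. The limit of a convergent asymptotically solving net solves \eqref{Pphi}. If every universal asymptotically solving net converges, then \eqref{Pphi} is well-posed.
\end{lemma}

\begin{proof}
The first statement holds because $p_\phi(\cdot,y)$ is upper semicontinuous. For the second it remains to exhibit one asymptotically solving net. For each nonempty finite $S\subseteq K$, Lemma \ref{fan} gives $x_S\in\co S$ with $p_\phi(x_S,y)\ge0$ for all $y\in S$. The net $(x_S)$, directed by inclusion, is as required.
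\end{proof}

\section{Finite dual sets and solution existence}

We first define the condition that takes the place of compactness.

\begin{definition}
Let $D\subseteq K$ and $\delta>0$. A finite set $S\subseteq D$ is a \emph{$\delta$-dual set} for $f$ on $D$ if for every $x\in D$ there is $y\in S$ such that
\[
f(x,y)\in\delta e-\inte C,\quad\text{that is,}\quad p(x,y)<\delta.
\]
We say that $f$ has the \emph{finite dual property} if it has a $\delta$-dual set on $D$ for every $D\in\B(K)$ and every $\delta>0$.
\end{definition}

For real $f$, the one-point dual sets are the approximate solutions of \eqref{D}. In the vector case the inequality above is the order form of the dual inequality; the weak form \eqref{D} will be used in Theorem \ref{KK}. For zero-sum games, related finiteness and double limit conditions are known to imply the existence of a value \cite{Wa,Yo}.

\begin{lemma}\label{net}
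A bifunction $f$ has the finite dual property if and only if
\[
\inf_{y\in D}\,\lim_\alpha p(x_\alpha,y)\le0
\]
for every $D\in\B(K)$ and every universal net $(x_\alpha)$ which is eventually in $D$.
\end{lemma}

\begin{proof}
If $S$ is a $\delta$-dual set on $D$, the finitely many sets $\{x\in D:p(x,y)<\delta\}$, $y\in S$, cover $D$. The net is eventually in one of them, so the infimum is at most $\delta$.

Conversely, suppose that there is no $\delta$-dual set on $D$. For each finite $S\subseteq D$ choose $x_S\in D$ with $p(x_S,y)\ge\delta$ for all $y\in S$. Along a universal subnet of $(x_S)$ the infimum is at least $\delta$.
\end{proof}

\begin{lemma}\label{level}
Let $f$ have the finite dual property and let $\phi:K\to\R$ be convex and Lipschitz. Then $f(x,y)+(\phi(y)-\phi(x))e$ has the finite dual property.
\end{lemma}

\begin{proof}
Fix $D\in\B(K)$ and $\delta>0$. The integer $j(x)=\lceil\phi(x)/\delta\rceil$ takes finitely many values on $D$. For each such value $j$, choose a $\delta$-dual set $S_j$ for $f$ on $\{x\in D:\phi(x)\le j\delta\}\in\B(K)$. Given $x\in D$, there is $y\in S_{j(x)}$ with $p(x,y)<\delta$. Moreover $\phi(y)\le j(x)\delta<\phi(x)+\delta$. Thus $p_\phi(x,y)<2\delta$, and $\bigcup_jS_j$ is a $2\delta$-dual set on $D$.
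\end{proof}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $K$ be a nonempty closed convex subset of a Banach space and let $f:K\times K\to Z$ be a Fan bifunction. Assume that
\begin{itemize}
\item[(i)] $f$ has the finite dual property,
\item[(ii)] there is a finite set $S_0\subseteq K$ such that, for each $\eta>0$, every $x\in K$ of sufficiently large norm satisfies $f(x,y)\in\eta\|x\|e-\inte C$ for some $y\in S_0$.
\end{itemize}
Then \eqref{Pphi} is well-posed, and in particular has a solution, for every $\phi$ in a dense $G_\delta$ subset of $\Phi(K)$.
\end{theorem}

Note that (ii) holds trivially when $K$ is bounded.

\begin{proof}
We may assume that $a\in S_0$. For $\phi\in\Phi(K)$, a finite set $S\subseteq K$ and $\delta>0$, put
\[
E_\phi(S,\delta)=\{x\in K:p_\phi(x,y)\ge-\delta\text{ for all }y\in S\}.
\]
For $r>0$, consider the set of those $\phi$ for which some $E_\phi(S,\delta)$ can be covered by finitely many balls of radius $r$. Let $U_r$ be its interior in $\Phi(K)$.

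Suppose that $\phi\in\bigcap_nU_{1/n}$ and that $(x_\alpha)$ is a universal asymptotically solving net. It is eventually in every $E_\phi(S,\delta)$. Being universal, it is for each $n$ eventually in a single ball of radius $1/n$. So it is a Cauchy net and converges in $K$, and \eqref{Pphi} is well-posed by Lemma \ref{wp}. By Baire's theorem it now suffices to prove that each $U_r$ is dense.

Fix $r>0$, $\phi\in\Phi(K)$ and $\eta>0$. Put
\[
\phi_1=\phi+3\eta\|\cdot\|,\qquad M=\max_{y\in S_0}\big(\phi_1(y)+\eta\|y\|\big),\qquad\delta=\min\{1,\eta r/6\}.
\]
By (ii) we can choose $R>(M+1)/\eta$ such that $D=\{x\in K:\|x\|\le R\}$ contains $S_0$ and
\begin{equation}\label{far}
\min_{y\in S_0}p(x,y)<\eta\|x\|\quad\text{for all }x\in K\setminus D.
\end{equation}
By Lemma \ref{level} there is a finite set $S$ with $S_0\subseteq S\subseteq D$ and
\begin{equation}\label{near}
\min_{y\in S}p_{\phi_1}(x,y)<\delta\quad\text{for all }x\in D.
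\end{equation}
Let $P=\co S$ and $\psi=\phi_1+\eta d_P$. Then $\psi\in\Phi(K)$, and $\rho(\psi,\phi)\le\eta(3\|a\|+4)$ because $a\in P$. Since $\eta$ is arbitrary, it remains to show that $\psi\in U_r$.

Put $\kappa=\min\{\eta,\delta/(2R)\}$. Let $\theta\in\Phi(K)$ satisfy $\rho(\theta,\psi)<\kappa$, and let $x\in E_\theta(S,\delta)$. As $d_P$ vanishes on $S$, we have
\begin{equation}\label{key}
-\delta\le p_\theta(x,y)\le p_{\phi_1}(x,y)-\eta d_P(x)+\kappa\|x-y\|\quad\text{for all }y\in S.
\end{equation}
If $x\notin D$, take $y\in S_0$ as in \eqref{far}. The right-hand side of \eqref{key} is then at most
\[
\eta\|x\|+\phi_1(y)-3\eta\|x\|+\eta(\|x\|+\|y\|)\le M-\eta\|x\|<-1,
\]
which is impossible. Hence $x\in D$. Now take $y\in S$ as in \eqref{near}. Then \eqref{key} gives
\[
\eta d_P(x)<2\delta+2R\kappa\le3\delta\le\eta r/2.
\]
So every point of $E_\theta(S,\delta)$ is at distance less than $r/2$ from the compact set $P$. Consequently $E_\theta(S,\delta)$ is covered by finitely many balls of radius $r$. This holds for all $\theta$ near $\psi$, and therefore $\psi\in U_r$.
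\end{proof}

We deduce equilibrium versions of the theorems of Ekeland and of Bishop and Phelps. Part (b) says that approximate dual solutions locate exact solutions of a perturbed primal problem.

\begin{corollary}\label{ekeland}
Let $f$ be a Fan bifunction with the finite dual property.
\begin{itemize}
\item[(a)] If condition (ii) of Theorem \ref{main} holds, then $f$ has an $\eps$-equilibrium point for every $\eps>0$.
\item[(b)] If $S$ is a $\delta$-dual set on $K$ and $\eps,r>0$ satisfy $\eps r>\delta$, then $f$ has an $\eps$-equilibrium point at distance less than $r$ from $\co S$.
\item[(c)] If $K$ is bounded, then for every $x^*$ in a norm dense subset of $X^*$ there is $x_0\in K$ such that
\[
f(x_0,y)-\la x^*,y-x_0\ra e\notin-\inte C\quad\text{for all }y\in K.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) By Theorem \ref{main}, problem \eqref{Pphi} is solvable for some $\phi$ with $\rho(\phi,0)<\eps$.

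(b) Condition (ii) holds with $S_0=S$. Let $P=\co S$ and choose $\kappa>0$ with $\delta+\kappa\diam P<(\eps-2\kappa)r$. There is $\phi$ with $\rho(\phi,(\eps-\kappa)d_P)<\kappa$ for which \eqref{Pphi} has a solution $x_0$. Since $\Lip\phi\le\eps$, this is an $\eps$-equilibrium point. For a suitable $y\in S$ we have
\[
0\le p_\phi(x_0,y)<\delta-(\eps-\kappa)d_P(x_0)+\kappa\big(d_P(x_0)+\diam P\big),
\]
whence $d_P(x_0)<r$.

(c) Let $y^*\in X^*$ and $\eps>0$. By Lemma \ref{level} and (a), there is $x_0\in K$ with
\[
p(x_0,y)-\la y^*,y-x_0\ra\ge-\eps\|y-x_0\|\quad\text{for all }y\in K.
\]
Extend the left-hand side by $+\infty$ outside $K$. The sandwich theorem gives a continuous affine function between the two sides. It vanishes at $x_0$, so it has the form $\la z^*,y-x_0\ra$ with $\|z^*\|\le\eps$. Take $x^*=y^*+z^*$.
\end{proof}

\begin{remark}
In Theorem \ref{main}, the convexity of $f(x,\cdot)$ is used only to produce an asymptotically solving net. If $f(x,y)=h(y)-h(x)$ with $h$ lower semicontinuous and bounded below, a minimizing sequence of $h+\phi$ is such a net, and (i) and (ii) are clear. So the same proof gives the weak form of Ekeland's principle on $K$, and with it $\eps$-equilibrium points for every real bifunction which majorizes $h(y)-h(x)$.
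\end{remark}

Next we show that the finite dual property is the exact hypothesis.

\begin{theorem}\label{equiv}
Let $K$ be a nonempty closed convex subset of a Banach space and let $f:K\times K\to Z$ be a Fan bifunction. The following statements are equivalent.
\begin{itemize}
\item[(i)] $f$ has the finite dual property.
\item[(ii)] For every $D\in\B(K)$, problem \eqref{Pphi} on $D$ is well-posed for all $\phi$ in a dense $G_\delta$ subset of $\Phi(D)$.
\item[(iii)] For every $D\in\B(K)$ and $\eps>0$, problem \eqref{Pphi} on $D$ is well-posed for some $\phi\in\Phi(D)$ with $\Lip\phi\le\eps$.
\end{itemize}
If $f$ is real and monotone, they are also equivalent to the following one.
\begin{itemize}
\item[(iv)] For every $D\in\B(K)$ and $\eps>0$, the restriction of $f$ to $D\times D$ has an $\eps$-equilibrium point.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main}, applied on $D$, gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

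Assume that (iii) holds and (i) fails. By Lemma \ref{net} there are $D\in\B(K)$, $\delta>0$ and a net $(x_\alpha)$ in $D$ with $\lim p(x_\alpha,y)\ge\delta$ for all $y\in D$. Take $\phi$ from (iii), with $\eps\diam D\le\delta/2$. Then $\liminf p_\phi(x_\alpha,y)\ge\delta/2$ for all $y\in D$. The net is thus asymptotically solving, and a subnet converges to some $x\in D$. Upper semicontinuity gives $p_\phi(x,x)\ge\delta/2$, contrary to $f(x,x)=0$.

Finally, let $f$ be real and monotone and let $x_0$ be an $\eps$-equilibrium point on $D$. Then $f(x,x_0)\le-f(x_0,x)\le\eps\diam D$ for all $x\in D$. Hence (iv) implies (i).
\end{proof}

\section{The case of reflexive Banach spaces}

In this section we assume that \emph{every member of $\B(K)$ is weakly compact}. This is so if $X$ is reflexive or if $K$ is weakly compact.

A quasimonotone problem need not have a dual solution, even in finite dimensions, and existence proofs for such problems pass through local dual solutions \cite{AH}. Finite dual sets, on the other hand, always exist.

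\begin{theorem}\label{quasi}
The bifunction $f$ has the finite dual property under either of the following conditions.
\begin{itemize}
\item[(a)] $f(x,x)=0$ and $f(\cdot,y)$ is $C$-upper semicontinuous for the weak topology, for all $x,y\in K$.
\item[(b)] $f$ is real and quasimonotone, and $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in K$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D\in\B(K)$ and $\delta>0$. In case (a), the sets $\{x\in D:p(x,y)<\delta\}$, $y\in D$, form a weakly open cover of $D$. A finite subcover gives a $\delta$-dual set.

In case (b), the sets $V_y=\{x\in D:f(y,x)>0\}$, $y\in D$, are weakly open in $D$. If some $m\in D$ lies in none of them, then $\{m\}$ is a $\delta$-dual set. Otherwise $D=\bigcup_{y\in S}V_y$ for a finite $S\subseteq D$. By quasimonotonicity, $x\in V_y$ implies $f(x,y)\le0$. So $S$ is a $\delta$-dual set.
\end{proof}

\begin{remark}\label{hess}
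Let $A:K\to X^*$ be bounded on bounded sets. In the present setting, $\la Ax,y-x\ra$ has the finite dual property if and only if
\begin{equation}\label{H}
x_n\wto x\text{ in }K\quad\Longrightarrow\quad\limsup_n\la Ax_n,x_n-x\ra\ge0.
\end{equation}
Indeed, suppose that $(x_n)$ violates \eqref{H}. Along a universal subnet, $h(y)=\lim\la Ax_\alpha,y-x_\alpha\ra$ is continuous and affine, and $h(x)>0$. The criterion of Lemma \ref{net} then fails on $\{y\in K:\|y\|\le\sup_n\|x_n\|,\ h(y)\ge h(x)/2\}$. Conversely, suppose that a universal net violates that criterion, and let $x$ be its weak limit. For some $\delta>0$, the point $x$ lies in the weak closure of $\{u\in D:\la Au,x-u\ra>\delta\}$. The Eberlein--\v Smulian theorem gives a sequence which violates \eqref{H}.

Condition \eqref{H} defines the class studied in \cite{CW,He}, which contains the bounded operators that are pseudomonotone in the sense of Br\'ezis. It too is called quasimonotonicity in that literature. Theorem \ref{quasi}(b) shows that, for bounded operators, the algebraic notion of \cite{KS} implies the topological one.
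\end{remark}

We now ask which perturbations can be prescribed in advance, independently of $f$.

\begin{definition}
A function $\phi:K\to\R$ has the \emph{Kadec--Klee property} if $x_n\wto x$ in $K$ and $\phi(x_n)\to\phi(x)$ together imply $\|x_n-x\|\to0$.
\end{definition}

If $K$ is weakly compact and $\phi$ is bounded, the same implication then holds for nets. To see this, apply the Eberlein--\v Smulian theorem in $X\times\R$ to the sets $\{(y,\phi(y)):y\in K,\ \|y-x\|\ge r\}$, $r>0$.

Following \cite{DH}, we call $f$ \emph{weakly $C$-quasimonotone} if
\[
f(x,y)\notin-C\quad\Longrightarrow\quad f(y,x)\notin\inte C.
\]
This is implied by the weak $C$-pseudomonotonicity of \cite{L}, in which the premise is $f(x,y)\notin-\inte C$. We say that $f$ is \emph{dually closed} if $\{x\in K:f(y,x)\notin\inte C\}$ is weakly closed for each $y\in K$. For vector bifunctions these two conditions do not imply the finite dual property: with $C=\R^2_+$, they hold for $f=(0,g)$ whatever $g$ is.

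\begin{theorem}\label{KK}
Let $K$ be a nonempty weakly compact convex subset of a Banach space and let $\phi:K\to\R$ be convex and Lipschitz. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\phi$ has the Kadec--Klee property.
\item[(ii)] Problem \eqref{Pphi} has a solution for every Fan bifunction $f:K\times K\to Z$ with the finite dual property.
\item[(iii)] Problem \eqref{Pphi}, with $\phi+x^*$ in place of $\phi$, has a solution for every $x^*\in X^*$ and every weakly $C$-quasimonotone, dually closed Fan bifunction $f:K\times K\to Z$.
\end{itemize}
If they hold, the problems in (ii) are well-posed.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $(x_\alpha)$ be a universal asymptotically solving net. It converges weakly to some $x\in K$, and $c=\lim\phi(x_\alpha)$ satisfies $c\ge\phi(x)$. The function $h(y)=\lim p(x_\alpha,y)$ satisfies $h\ge c-\phi$ on $K$ and is convex.

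Fix $\delta>0$. By Lemma \ref{net}, the convex set $N=\{y\in K:h(y)\le\delta\}$ meets every closed convex weak neighbourhood of $x$. So $x$ lies in the weak closure of $N$, which equals its norm closure. As $\phi\ge c-\delta$ on $N$, we get $\phi(x)\ge c-\delta$. Therefore $\phi(x)=c$, and $x_\alpha\to x$ in norm by (i). Lemma \ref{wp} shows that the problem is well-posed.

\smallskip
(i)$\Rightarrow$(iii). Since $\phi+x^*$ also has the Kadec--Klee property, we may take $x^*=0$. Let $I$ be the set of $c\in\R$ for which there is $m\in K$ such that
\begin{equation}\label{I}
\phi(m)<c\quad\text{and}\quad f(y,m)\notin\inte C\ \text{ for all }y\in K\text{ with }\phi(y)<c.
\end{equation}
Put $c_*=\inf I\in\,]-\infty,+\infty]$. If \eqref{I} holds, then $]\phi(m),c]\subseteq I$. Hence every $c\in I$ satisfies $c>c_*$.

We claim that for every nonempty finite $S\subseteq K$ and every $\eps>0$ there is $x\in K$ with
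\begin{equation}\label{claim}
\phi(x)\le c_*+\eps\quad\text{and}\quad p_\phi(x,y)\ge0\ \text{ for all }y\in S.
\end{equation}
If $I$ is empty, this follows from Lemma \ref{fan}. Otherwise choose $c<c_*+\eps$ and $m$ satisfying \eqref{I}, and fix $b\in\,]\phi(m),c[$. The set
\[
Q=\{u\in\co(S\cup\{m\}):\phi(u)\le b\}
\]
is compact and convex. By \eqref{I} and \eqref{lambda}, it is covered by the relatively open sets $\{u\in Q:\lambda(f(u,m))<b-\phi(m)\}$, $\lambda\in\Lambda$. Take a finite subcover, given by $\lambda_1,\dots,\lambda_n$, and a subordinate continuous partition of unity $\beta_1,\dots,\beta_n$. Define
\[
q(u,y)=\sum_{i=1}^n\beta_i(u)\lambda_i(f(u,y))+\phi(y)-\phi(u),\qquad u\in Q,\ y\in K.
\]
Then $q\le p_\phi$, $q(u,m)<b-\phi(u)$, and $q$ is a real Fan bifunction on $Q$. By Lemma \ref{fan} there is $x\in Q$ with $q(x,\cdot)\ge0$ on $Q$. Evaluating at $m$ gives $\phi(x)<b$. So, for $y\in S$ and small $t>0$, the point $x+t(y-x)$ lies in $Q$, and convexity gives
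\[
0\le q(x,x+t(y-x))\le tq(x,y)\le tp_\phi(x,y).
\]
This proves \eqref{claim}.

The points given by \eqref{claim} form an asymptotically solving net as $S$ increases and $\eps$ decreases. Let $(x_\alpha)$ be a universal subnet, let $x$ be its weak limit, and let $c=\lim\phi(x_\alpha)$. Then $\phi(x)\le c\le c_*$.

Suppose that $\phi(x)<c$. For each $y\in K$ with $\phi(y)<c$ we eventually have $p(x_\alpha,y)\ge\phi(x_\alpha)-\phi(y)>0$. Thus eventually $f(x_\alpha,y)\notin-C$, and so $f(y,x_\alpha)\notin\inte C$. Since $f$ is dually closed, $f(y,x)\notin\inte C$. This shows that $c\in I$, contrary to $c\le c_*$. Hence $\phi(x)=c$. By (i), $x_\alpha\to x$ in norm, and $x$ is a solution by Lemma \ref{wp}.

\smallskip
It remains to show that (ii) and (iii) both fail when (i) fails. After a translation, there are $x_n\in K$ with $x_n\wto0$, $\inf_n\|x_n\|>0$ and $\phi(x_n)\to\phi(0)$. Extend $\phi$ to a convex Lipschitz function on $X$, take $a^*\in\partial\phi(0)$, and put $\psi=\phi-\phi(0)-a^*$. Then $\psi\ge0$, $\psi(0)=0$ and $\psi(x_n)\to0$.

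A weakly null sequence bounded away from zero has a basic subsequence (Bessaga--Pe\l czy\'nski, see \cite{Me}). So we may assume that $\psi(x_n)\le4^{-n}$ for all $n\ge1$ and that $(x_n)$ has biorthogonal functionals $x_n^*\in X^*$ with $M=\sup_n\|x_n^*\|<\infty$. Put
\[
D=\Big\{\sum_nt_nx_n:t_n\ge0,\ \sum_nt_n\le1\Big\},\qquad u=\sum_n4^{-n}x_n^*,\qquad v=\sum_n2^{-n}x_n^*.
\]
The set $D\subseteq K$ is convex. It is also weakly compact, because $(t_n)\mapsto\sum t_nx_n$ is weak$^*$-to-weak continuous on $\ell^1=c_0^*$.

For $s\in[0,1]$ let $J_s=\psi+u-sv$. The only minimizer of $J_0$ on $D$ is $0$. If $s>0$, choose $n$ with $s/8<2^{-n}\le s/4$. Then
\[
J_s(x_n)\le2^{-n}(2\cdot2^{-n}-s)<-s^2/16.
\]
On the other hand, for $x=\sum t_kx_k\in D$ we have $t_k\le M\|x\|$, and so
\[
J_s(x)\ge\sum_kt_k2^{-k}(2^{-k}-s)\ge-sM\|x\|\sum_{2^{-k}<s}2^{-k}\ge-2s^2M\|x\|.
\]
Hence, for $s>0$, every minimizer $x$ of $J_s$ on $D$ satisfies $32M\|x\|>1$. Define $s(x)=\max\{0,1-32M\|x\|\}$. Then
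\begin{equation}\label{nofix}
\text{no }x\in D\text{ minimizes }J_{s(x)}\text{ on }D.
\end{equation}
Indeed, for such a point $s(x)>0$ would give $32M\|x\|>1$ and hence $s(x)=0$, while $s(x)=0$ would give $x=0$ and hence $s(x)=1$.

Now fix $L>\Lip\psi+\|u\|+\|v\|$ and put
\[
w=v+Ld_D,\qquad g(x,y)=(2-s(x))\big(w(y)-w(x)\big),\qquad x^*=u-2v-a^*.
\]
The bifunction $g$ is Lipschitz, pseudomonotone and convex in $y$. So $f=ge$ satisfies the hypotheses of (iii). A point $x$ solves the problem in (iii) precisely when it minimizes $J_{s(x)}+(2-s(x))Ld_D$ on $K$. Since $(2-s(x))L>\Lip J_{s(x)}$, every minimizer of this function lies in $D$. By \eqref{nofix} there is no solution, and (iii) fails.

By Theorem \ref{quasi}(b) and Lemma \ref{level}, the Fan bifunction $f(x,y)+\la x^*,y-x\ra e$ has the finite dual property. So (ii) fails as well.
\end{proof}

\begin{remark}
For operators satisfying \eqref{H}, the implication (i)$\Rightarrow$(ii) corresponds to the classical device of adding the duality map of a locally uniformly convex norm. The use of dual solutions on sublevel sets in (i)$\Rightarrow$(iii) is modelled on \cite{AH}. For $\phi=\|\cdot\|^2$ on the balls of a reflexive space, the theorem characterizes the Kadec--Klee property of the norm by the solvability of regularized equilibrium problems.
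\end{remark}

\section{On equilibrium problems given by a sum of bifunctions}

Quasimonotonicity and pseudomonotonicity can be destroyed by adding a constant operator. The finite dual property behaves better, in every Banach space. We no longer assume that the members of $\B(K)$ are weakly compact.

We call $g:K\times K\to Z$ \emph{Lipschitz in the second variable} if, for each $D\in\B(K)$, the functions $\xi(g(x,\cdot))$, $x\in D$, have a common Lipschitz constant on $D$. The bifunction of an operator which is bounded on bounded sets has this property.

\begin{theorem}\label{sum}
Let $K$ be a nonempty closed convex subset of a Banach space and let $f,g:K\times K\to Z$ be Fan bifunctions. Assume that
\begin{itemize}
\item[(i)] $f$ and $g$ have the finite dual property,
\item[(ii)] $g$ is Lipschitz in the second variable.
\end{itemize}
Then $f+g$ has the finite dual property.
\end{theorem}

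\begin{proof}
Suppose not. By Lemma \ref{net} there are $D\in\B(K)$, $\delta>0$ and a universal net $(x_\alpha)$ in $D$ such that $\lim\xi(f(x_\alpha,y)+g(x_\alpha,y))\ge\delta$ for all $y\in D$. For $y\in D$ put
\[
h(y)=\lim_\alpha\xi(f(x_\alpha,y)),\qquad k(y)=\lim_\alpha\xi(g(x_\alpha,y)).
\]
By (ii) and $g(x,x)=0$, the function $k$ is finite, convex and Lipschitz on $D$. Extend it to a convex Lipschitz function on $X$. As $\xi$ is subadditive, $h\ge\delta-k$ on $D$. Thus $h$ is a convex function with values in $]-\infty,+\infty]$, and it is finite somewhere by Lemma \ref{net}. Set $h=+\infty$ outside $D$.

The sandwich theorem gives a continuous affine $\ell$ with $\delta-k\le\ell\le h$. Let $c=\lim\ell(x_\alpha)$ and
\[
D'=\{y\in D:|\ell(y)-c|\le\delta/4\}.
\]
Then $D'\in\B(K)$ and the net is eventually in $D'$. Applying Lemma \ref{net} on $D'$, first to $f$ and then to $g$, we obtain
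\[
c-\frac\delta4\le\inf_{D'}h\le0,\qquad\frac{3\delta}4-c\le\inf_{D'}k\le0.
\]
Adding these inequalities gives $\delta\le0$, a contradiction.
\end{proof}

\begin{corollary}\label{sumquasi}
Let $K$ be weakly compact, let $c_0,\dots,c_n\in C$, and let $f=\sum_{i=0}^nf_ic_i$, where the $f_i$ are real Fan bifunctions such that
\begin{itemize}
\item[(i)] each $f_i$ is quasimonotone and lower semicontinuous in the second variable,
\item[(ii)] $f_1,\dots,f_n$ are Lipschitz in the second variable.
\end{itemize}
Then \eqref{Pphi} is well-posed for a generic $\phi\in\Phi(K)$, and for every $\phi\in\Phi(K)$ with the Kadec--Klee property. Moreover, all conclusions of Corollary \ref{ekeland} hold.
\end{corollary}

\begin{proof}
The function $t\mapsto\xi(tc_i)$ is Lipschitz and is at most $\xi(c_i)\max\{t,0\}$. Hence each Fan bifunction $f_ic_i$ has the finite dual property by Theorem \ref{quasi}(b), and it is Lipschitz in the second variable for $i\ge1$. By Theorem \ref{sum} and induction, $f$ has the finite dual property. Now apply Theorems \ref{main} and \ref{KK} and Corollary \ref{ekeland}.
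\end{proof}

The next result requires neither reflexivity of $X$ nor weak compactness of $K$. For $A=0$ its density statement is the Bishop--Phelps theorem.

\begin{theorem}\label{VI}
Let $K$ be a nonempty bounded closed convex subset of a Banach space. Let $A=A_1+\dots+A_n$, where each $A_i:K\to X^*$ is bounded, is norm-to-weak$^*$ continuous, and satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $A_i(K)$ is relatively compact.
\item[(b)] $A_i$ is quasimonotone, and $K$ or $A_i(K)$ is relatively weakly compact.
\item[(c)] There is $h:K\to\R$ with $\la A_ix,y-x\ra\le h(y)-h(x)$ for all $x,y\in K$.
\end{itemize}
Then $\la Ax,y-x\ra$ has the finite dual property. In particular, for every $x^*$ in a norm dense subset of $X^*$ there is $x_0\in K$ such that
\[
\la Ax_0-x^*,y-x_0\ra\ge0\quad\text{for all }y\in K.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{sum} and Corollary \ref{ekeland}(c), it suffices to verify the finite dual property for one summand $T=A_i$. Let $D\in\B(K)$ and $\delta>0$.

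(a) Choose $\eps>0$ with $\eps(1+\diam D)<\delta$. Take a finite $\eps$-net $\{u_j^*\}$ of $T(D)$, and points $y_j\in D$ with $\la u_j^*,y_j\ra\le\inf_Du_j^*+\eps$. If $x\in D$ and $\|Tx-u_j^*\|\le\eps$, then $\la Tx,y_j-x\ra<\delta$.

(b) If $K$ is weakly compact, use Theorem \ref{quasi}(b). Let $T(K)$ be relatively weakly compact. Suppose that a universal net in $D$ satisfies $\lim\la Tx_\alpha,y-x_\alpha\ra\ge\delta$ for all $y\in D$. Let $u^*$ be the weak limit of $Tx_\alpha$, let $x^{**}$ be the weak$^*$ limit of $x_\alpha$ in $X^{**}$, and let $t=\lim\la Tx_\alpha,x_\alpha\ra$. Then $\la u^*,y\ra-t\ge\delta$ on $D$, and hence $\la x^{**},u^*\ra-t\ge\delta$.

The left-hand side of the last inequality is the limit of $\la x^{**},Tx_\alpha\ra-\la Tx_\alpha,x_\alpha\ra$. So some $y\in D$ satisfies $\la x^{**},Ty\ra>\la Ty,y\ra$. For this $y$, both $\la Ty,x_\alpha-y\ra$ and $\la Tx_\alpha,y-x_\alpha\ra$ are eventually positive, contrary to quasimonotonicity. Thus the criterion of Lemma \ref{net} holds.

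(c) The function $h$ has a continuous affine minorant, so it is bounded below on $D$. If $m\in D$ and $h(m)<\inf_Dh+\delta$, then $\{m\}$ is a $\delta$-dual set.
\end{proof}

Our first example shows that the perturbation cannot be omitted, even for the sum of a Lipschitz pseudomonotone operator and a constant one in Hilbert space.

\begin{example}\label{ex1}
Let $K$ be the closed unit ball of $\ell^2$, let $Bx=(2^{-n}x_n)_n$, and let $v=(2^{-n})_n$. Note that $v$ is not in the range of $B$. The operator
\[
Ax=\frac{Bx+2v}{1+\|x\|^2}
\]
is Lipschitz on $K$. It is pseudomonotone, being a monotone operator multiplied by a positive function. So Corollary \ref{sumquasi} applies to $A-v$.

However, no $x\in K$ satisfies $\la Ax-v,y-x\ra\ge0$ for all $y\in K$. Indeed, $Ax-v$ is a positive multiple of $Bx+(1-\|x\|^2)v$. If $\|x\|<1$, this vector would have to vanish, which would put $v$ in the range of $B$. If $\|x\|=1$, the choice $y=0$ would give $\la Bx,x\ra\le0$, which is false.
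\end{example}

In Theorem \ref{sum} and Corollary \ref{sumquasi}, one summand is exempt from the Lipschitz condition. It is not possible to exempt two.

\begin{example}
Keep the notation of Example \ref{ex1}. The function
\[
\gamma(x)=\max_{y\in K}\la Ax-v,x-y\ra=\la Ax-v,x\ra+\|Ax-v\|
\]
is continuous and positive on $K$. The operators $A_1x=Ax/\gamma(x)$ and $A_2x=-v/\gamma(x)$ are continuous and pseudomonotone, so their bifunctions have the finite dual property. But
\[
\min_{y\in K}\la A_1x+A_2x,y-x\ra=-1\quad\text{for every }x\in K.
\]
Hence the sum has no $\eps$-equilibrium point for $\eps<1/2$.
\end{example}

Finally, weak compactness cannot be dropped from Theorem \ref{quasi}(b) or Theorem \ref{VI}(b). The example is classical: it is Wald's game \cite{Wa}, and its operator is that of Gossez \cite{Go2}.

\begin{example}
Let $K=\{x\in\ell^1:x\ge0,\ \sum_ix_i=1\}$ and $f(x,y)=\sum_{i,j}\sgn(i-j)x_iy_j$. This is the bifunction of a bounded linear skew operator from $\ell^1$ to $\ell^\infty$, so it is a monotone Fan bifunction. For the unit vectors $e_j$ we have $f(x,e_j)\to-1$ as $j\to\infty$, for every $x\in K$. Thus there is no $\eps$-equilibrium point for $\eps<1/2$, and $f$ does not have the finite dual property.
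\end{example}

\end{document}
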